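\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal C}
\newcommand{\calU}{\mathcal U}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Time vs.\ Memory vs.\ Accuracy Tradeoffs for Clustering Coresets}
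\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Building a coreset for $k$-means or $k$-median on $n$ points was conjectured to take $\Omega(nk)$ time, until Draganov, Saulpic and Schwiegelshohn gave a nearly-linear time construction. We show that the conjectured bound does hold for algorithms with little memory. Any randomized algorithm with $S$ bits of working memory, random access to the input and a write-only output must read $\tilde\Omega(nk/S)$ points. This is unconditional. It holds on the real line, even if the compression may keep half of the data and distort costs by any fixed polynomial in $n$. The classical method for time-space tradeoffs breaks down on outputs with this much slack, and our proof instead compares the computation with itself at logarithmically many time scales.

We match the bound with an algorithm that writes a coreset of near-optimal size in $\tilde O(1+k/S)$ passes, even when it has no room for $k$ centers. Both results extend to the range between lightweight and strong coresets: if the additive error may be proportional to the optimal cost with $j\le k$ centers, then the number of reads needed is $\tilde\Theta(n+nj/S)$. Thus, under a memory budget, speed provably trades off against accuracy.
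\end{abstract}

\section{Introduction}

A dataset that is too large to cluster is usually compressed first. The cheapest compressions are simple filters. A uniform sampler keeps a couple of counters, and a lightweight coreset~\cite{BLK18} keeps little more than the mean of the data. Both scan the input once or twice and emit the selected points as they go. Both can also miss an entire cluster. A \emph{strong coreset} cannot, since it preserves the cost of every solution, but the standard constructions begin by comparing each of the $n$ points in $\R^d$ with each of $k$ centers.

Deng, Song, Wang and Yang~\cite{DSWY22} obtained strong coresets in time $\tilde O(nd+nk)$ and, as reported in~\cite{DSS24}, conjectured that this cannot be improved. Draganov, Saulpic and Schwiegelshohn~\cite{DSS24} removed the $nk$ term with their Fast-Coreset algorithm. They also introduced \emph{welterweight} coresets, which sample with respect to $j$ centers for some $1\le j\le k$. Their experiments indicate that along this spectrum the faster methods are the less reliable ones.

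Running time alone does not account for that observation, since after~\cite{DSS24} every $j$ can be handled in nearly-linear time. The methods differ far more in what they remember. Fast-Coreset builds quadtrees over the data and holds $k$ centers, while the filters hold almost nothing. One might hope to improve it into a filter as well. The coreset itself need not stay in memory, and an algorithm with random access can look up whatever it has forgotten. This leads to our question: \emph{Can a strong coreset be computed in nearly-linear time with memory much smaller than $k$? If not, how much accuracy does a given budget of time and memory buy?}

\paragraph{Our contributions}
We answer the first question negatively and the second up to logarithmic factors. The main difficulty is that a compression is allowed to be redundant. Optimal coresets can already have $k^2$ points for moderately small $\eps$, and a user may be content with far more. Known time-space lower bounds for problems such as finding unique elements~\cite{Beame91} charge the algorithm for each output that it must get right. An algorithm that may write $n/2$ points can afford to be wrong about nearly all of them. We show that this freedom is worth at most a polylogarithmic factor.

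Our results are the following, where $S$ is the number of bits of working memory.
\begin{itemize}
\item Writing a coreset of size $m$, where $k\le m\le n/2$, requires
\[
\Omega\!\left(n+\frac{nk}{S\log^4(2m/k)}\right)
\]
reads, already in one dimension and for any polynomial distortion (Theorem~\ref{thm:lower}). In particular, the $\tilde\Omega(nk)$ barrier holds for polylogarithmic memory.
\item A strong coreset of near-optimal size can be written in $\tilde O(1+k/S)$ sequential passes of time $\tilde O(nd)$ each, for every $S$ above a polylogarithmic threshold (Theorem~\ref{thm:upper}). Hence the memory needed for a nearly-linear number of reads is $\tilde\Theta(k)$ bits, with no polynomial dependence on $d$ or $1/\eps$.
\item For the welterweight guarantee with parameter $j$, the same holds with $j$ in place of $k$ (Corollary~\ref{cor:tight}).
\end{itemize}
The bounds match in the number of points read, in every dimension. In running time they match when $d$ is polylogarithmic, and otherwise leave a gap of at most $\tilde O(d)$.

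\section{Preliminaries and Related Work}

\subsection{On Compression Guarantees}

The input is a sequence $P$ of $n$ points in $\{0,\dots,\Delta\}^d$. For a set $\Omega$ with nonnegative weights $w$, let $\cost(\Omega,\calC)=\sum_{p\in\Omega}w_p\dist(p,\calC)^z$, where $z=1$ for $k$-median and $z=2$ for $k$-means. Input points have weight one. All statements hold for both values of $z$. We write $\opt_j$ for the least cost of $P$ with at most $j$ centers in $\R^d$. In our results, tildes hide factors polylogarithmic in $nd\Delta$. Logarithms are in base two unless written $\ln$.

\begin{definition}
Let $1\le j\le k$. A weighted set $\Omega$ is an \emph{$(\eps,j)$-coreset} if, for every set $\calC$ of at most $k$ centers,
\[
|\cost(\Omega,\calC)-\cost(P,\calC)|\le\eps\,\big(\cost(P,\calC)+\opt_j\big).
\]
It has \emph{$j$-distortion} at most $\alpha$ if, for every such $\calC$, each of $\cost(\Omega,\calC)+\opt_j$ and $\cost(P,\calC)+\opt_j$ is at most $\alpha$ times the other.
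\end{definition}

The case $j=1$ is the lightweight guarantee of~\cite{BLK18}. An $(\eps,k)$-coreset is a strong $2\eps$-coreset, meaning that it preserves all costs within a factor $1\pm2\eps$. Conversely, a strong $\eps$-coreset is an $(\eps,k)$-coreset. The values in between are our formalization of the welterweight spectrum of~\cite{DSS24}. For $\eps\le1/2$, an $(\eps,j)$-coreset has $j$-distortion at most $2$.

The worst-case size of a strong coreset is $\tilde\Theta(k\eps^{-2}\min\{k^{z/(z+2)},\eps^{-z}\})$. The upper bounds come from~\cite{CSS21,CLSS22,CLSSS22} and are attained by sensitivity sampling~\cite{BCPSS24}. The lower bound is due to Huang, Li and Wu~\cite{HLW24} for large $\eps$ and to Hu, Huang, Li and Xu~\cite{HHLX26} in general.

\subsection{Computing with Bounded Memory}

The input is read-only, and one \emph{read} returns the point at a chosen position. The output is a write-only list of weighted points, and its \emph{size} is the length of the list. We let $T$ be the worst-case number of reads and $S\ge\log n$ the number of bits of memory.

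The lower bound is proved for branching programs~\cite{BC82}. A deterministic algorithm has at most $2^S$ states. Each state either halts or names a position. The state and the point at that position determine a list of outputs, possibly empty, and the next state. A randomized algorithm is a distribution over deterministic ones. Computation between reads is therefore free, as is storage for random bits, so the model allows arbitrary arithmetic, rounding and fully random hash functions. Algorithms that toss fresh coins are covered by adding a clock to the state. This takes $O(\log n)$ bits, since we may assume $T\le n^2$. Our upper bound runs on an ordinary RAM and uses only sequential passes.

\subsection{Other Time-Space Tradeoffs}

Borodin and Cook~\cite{BC82} introduced the method of cutting a computation into blocks and taking a union bound over the state in which a block starts. The closest result to ours is Beame's $TS=\Omega(n^2)$ for listing the elements that occur exactly once~\cite{Beame91}. Quadratic bounds are also known for listing the elements that do not occur~\cite{MW19} and for counting distinct elements in sliding windows~\cite{BCM13}. These problems ask for an exact answer. For $m=O(k)$, our bound is what one expects from Beame's argument on a padded input. What is new is that it survives up to $m=n/2$.

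Lower bounds for sequential passes would not settle our question, because random access can help in detecting duplicates. Given random hash functions, element distinctness can be decided in time $\tilde O(n^{3/2}/\sqrt S)$~\cite{BCM13}, while sequential algorithms need $\Omega(n/S)$ passes.

\subsection{Coresets in Small Space}

Streaming constructions~\cite{HM04,FS05,BFLSY17,CWZ23,CWWZ25} keep their summary in memory, and lower bounds such as~\cite{ZTHH24} measure the bits needed to store a summary. Neither addresses a memory smaller than the output. Fully scalable parallel algorithms~\cite{CGJKV24,CJJLW26} allow each machine less than $k$ memory, but the machines together have writable space for the whole input.

Our algorithm is assembled from known ideas. The heavy cells of a randomly shifted quadtree come from~\cite{FS05,BFLSY17}, and uniform sampling within groups comes from~\cite{Chen09,CSS21}. The analysis of the sample follows the chaining arguments of~\cite{CLSS22,CLSSS22,HLW24,BCPSS24}. We prove the variant that we need, since our groups are not the clusters of a constant-factor solution. Our addition is a partition that can be enumerated without ever being stored.

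\section{The Price of Small Memory}
\label{sec:lower}

\paragraph{Technical Preview.}
If the data sits in a few tight and well-separated clumps, a compression must put a point near each clump. So it suffices to study the following relaxed form of duplicate removal.

\begin{definition}
In the problem $\textsc{Cover}(n,K,m)$, the input is $x\in\{0,\dots,Kn\}^n$ with at most $K$ distinct nonzero values. The task is to write a list of at most $m$ integers that includes all of these values. Repetitions and values that do not occur are allowed.
\end{definition}

The usual argument treats each block of $h$ reads as a decision tree and shows that it finds only $O(S)$ of the required values. This gives $T=\Omega(hK/S)$. A decision tree has unlimited memory, however, and can write each value it sees exactly once. So $n/h$ blocks solve the problem as soon as $h\ge nK/m$. This count therefore yields at best $nK^2/(mS)$, which says nothing for $m\ge K^2$.

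We use many block lengths at once. The input contains values of geometrically increasing frequencies, and for each frequency we track the number of outputs per occurrence. This rate is about $1$ for the rarest values, which must all be written. It is well below $1$ for the most frequent values, since the output is short. Now consider a block too short to tell one frequency from the next. It writes both kinds of values at nearly the same rate, except for the few that its starting state can tell it about. So the rate can drop only if there are many blocks. Doubling the frequency halves the usable block length, but it also doubles the number of occurrences, and every scale ends up charging the same price.

\paragraph{Formal Results.}
We first prove the bound for \textsc{Cover} and then transfer it to coresets. Throughout, $1\le K\le m\le n/2$.

\begin{lemma}\label{lem:linear}
An algorithm that solves $\textsc{Cover}(n,K,m)$ with probability $2/3$ has $T\ge n/10$.
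\end{lemma}
\begin{proof}
Put a uniform value from $\{1,\dots,n\}$ at a uniform position, with zeros elsewhere. Fix a deterministic algorithm with $T<n/10$. With probability more than $9/10$, its run on the all-zero input avoids that position, and it then writes a fixed list. That list is a valid answer with probability at most $m/n\le1/2$. The success probability is thus at most $0.6$, and the same follows for any distribution over such algorithms.
\end{proof}

\subsection{An Input with Many Frequencies}

Let
\[
r=\lceil\log(18m/K)\rceil,\qquad \eta=\frac1{50r},\qquad q_\ell=2^{\ell-r}\cdot\frac{1.8\,m}{nK}\quad(0\le\ell\le r).
\]
Then $r\ge5$, $Kq_r\le0.9$ and $0.05<nq_0\le0.1$. In this subsection we assume $K\ge10^6r$.

Each \emph{key} $v\in\{1,\dots,K\}$ gets a \emph{label} $y_v$ and a \emph{type} $\tau_v$, all independently. The label is uniform in $\{(v-1)n+1,\dots,vn\}$. The type equals $\ell$ with probability $\pi_\ell$, where $\pi_r=9/10$ and $\pi_\ell=1/(10r)$ for $0\le\ell<r$. Given these choices, the entries of $x$ are independent. Each equals $y_v$ with probability $q_{\tau_v}$, and equals zero with the remaining probability
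\[
f(\tau)=1-\sum_v q_{\tau_v}\ge0.1 .
\]
The expected number of entries of type $\ell$ is $\mu_\ell=nK\pi_\ell q_\ell$. Note that $\mu_r=1.62\,m$ and $\mu_{\ell+1}\ge2\mu_\ell$.

\begin{lemma}\label{lem:rare}
With probability at least $0.9$, at least $0.9\mu_0$ keys of type $0$ occur in $x$.
\end{lemma}
\begin{proof}
Their number $Z$ has mean $K\pi_0(1-(1-q_0)^n)$, which lies in $[0.95\mu_0,\mu_0]$ because $nq_0\le0.1$. Two given keys are both counted with probability
\[
\pi_0^2\big(1-2(1-q_0)^n+(1-2q_0)^n\big)\le\pi_0^2\big(1-(1-q_0)^n\big)^2 .
\]
Hence $\operatorname{Var}Z\le\mu_0$. Since $\mu_0\ge K/(200r)\ge5000$, Chebyshev's inequality gives $\Pr[Z<0.9\mu_0]\le400/\mu_0<0.1$.
\end{proof}

The block lengths are $h_r=\lfloor\eta/(10q_r)\rfloor$ and $h_\ell=2^{r-\ell}h_r$. As $\eta/(10q_r)\ge K/(450r)\ge1$, they are positive integers with
\begin{equation}\label{eq:h}
\eta/20\le h_\ell q_\ell\le\eta/10 .
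\end{equation}
The next lemma says that $h_\ell$ reads are too few to favor type $\ell$ over type $\ell+1$. We will apply it $r$ times in a row, so it matters that it loses only a factor $1+5\eta$.

\begin{lemma}\label{lem:tree}
Let $0\le\ell<r$. Consider a decision tree of depth at most $h_\ell$ in which every leaf lists at most $m$ integers. Let $X$ and $Y$ be the numbers of keys of types $\ell$ and $\ell+1$, respectively, whose labels are listed at the leaf reached by $x$. Then
\[
\E\,e^{\eta X-\beta_\ell Y}\le2,\qquad\text{where }\ \beta_\ell=\eta(1+5\eta)\frac{\mu_\ell}{\mu_{\ell+1}} .
\]
\end{lemma}
\begin{proof}
We may assume that no path reads a position twice. Condition on a leaf. Suppose that its path sees $c_0\le h_\ell$ zeros and sees the label of key $v$ exactly $c_v$ times. By Bayes' rule, the conditional law of the types is proportional to
\begin{equation}\label{eq:posterior}
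f(\tau)^{c_0}\prod_v\pi_{\tau_v}\,q_{\tau_v}^{\,c_v}.
\end{equation}
The labels of the unseen keys remain uniform, and are independent of each other and of the types.

Write $e^{\eta X-\beta_\ell Y}=\prod_vF_v$. Here $F_v=e^\eta$ if $v$ is listed and has type $\ell$, $F_v=e^{-\beta_\ell}$ if $v$ is listed and has type $\ell+1$, and $F_v=1$ otherwise.

\emph{Unseen keys.} Let $m_v$ be the number of listed integers in the label range of $v$. These ranges are disjoint, so $\sum_vm_v\le n/2$. For any fixed types, the product of $F_v$ over the unseen keys has expectation at most
\[
\prod_v\Big(1+(e^\eta-1)\frac{m_v}{n}\Big)\le e^{(e^\eta-1)/2}\le2 .
\]

\emph{Seen keys.} The leaf determines which of them are listed. Take a listed key $v$ with $c_v\ge1$ and fix the types of all other keys. Changing $\tau_v$ from $\ell$ to $\ell+1$ lowers $f(\tau)\ge0.1$ by $q_\ell$. By~\eqref{eq:h}, it therefore multiplies~\eqref{eq:posterior} by at least
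\[
\frac{\pi_{\ell+1}}{\pi_\ell}\,2^{c_v}(1-10q_\ell)^{h_\ell}\ \ge\ (1-\eta)\frac{\mu_{\ell+1}}{\mu_\ell}=:\theta .
\]
Since $\beta_\ell\le\eta\le1/250$,
\[
\theta(1-e^{-\beta_\ell})\ge\theta\beta_\ell(1-\eta/2)=\eta(1-\eta)(1+5\eta)(1-\eta/2)\ge\eta(1+\eta)\ge e^\eta-1 .
\]
This says that $F_v$ has expectation at most $1$, given the leaf and the other types. Each factor of a seen key depends only on that key's type, so we can remove these factors one at a time. Their product has expectation at most $1$, and the lemma follows.
\end{proof}

\subsection{From One Scale to All Scales}

\begin{proposition}\label{prop:cover}
An algorithm that solves $\textsc{Cover}(n,K,m)$ with probability $2/3$ has
\[
TS=\Omega\big(nK/\log^4(2m/K)\big).
\]
\end{proposition}
\begin{proof}
We have $r=O(\log(2m/K))$. If $K<10^6r$, Lemma~\ref{lem:linear} suffices. Otherwise, fix a deterministic algorithm that succeeds with probability at least $2/3$ on the distribution above.

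For each state and each $\ell<r$, form the tree that runs the algorithm from that state for $h_\ell$ reads, or until it halts, and lists the first $m$ outputs of that run. Let $B=S+\ln(20r)=O(S)$. By Lemma~\ref{lem:tree} and Markov's inequality, except with probability $2^Sr\cdot2e^{-B}\le0.1$, all these trees satisfy
\begin{equation}\label{eq:block}
X\le(1+5\eta)\frac{\mu_\ell}{\mu_{\ell+1}}\,Y+\frac B\eta .
\end{equation}
So there is an input on which the algorithm succeeds, the event of Lemma~\ref{lem:rare} holds, and~\eqref{eq:block} holds for all trees. Fix this input.

For each $\ell\le r$, cut the run into consecutive \emph{$\ell$-blocks} of $h_\ell$ reads, the last possibly shorter. By~\eqref{eq:h} and Lemma~\ref{lem:linear}, $h_\ell\le2\eta n\le T$, so there are at most $2T/h_\ell$ of them. Let $N_\ell$ count the pairs consisting of an $\ell$-block and a key of type $\ell$ whose label is written during that block. Since the output is valid,
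\[
N_0\ge0.9\mu_0\qquad\text{and}\qquad N_r\le m=\mu_r/1.62 .
\]

Fix $\ell<r$ and sum~\eqref{eq:block} over the $\ell$-blocks. The values of $X$ add up to $N_\ell$. The values of $Y$ add up to at most $N_{\ell+1}$, because the $(\ell+1)$-blocks refine the $\ell$-blocks. Using $h_\ell\mu_\ell\ge\eta nK/(200r)$, we get
\[
\frac{N_\ell}{\mu_\ell}\le(1+5\eta)\frac{N_{\ell+1}}{\mu_{\ell+1}}+\frac{2TB}{\eta h_\ell\mu_\ell}\le(1+5\eta)\frac{N_{\ell+1}}{\mu_{\ell+1}}+\frac{10^6r^3\,TB}{nK}.
\]
Chain these $r$ inequalities. As $(1+5\eta)^r\le e^{0.1}$,
\[
0.9\le e^{0.1}\left(\frac1{1.62}+\frac{10^6r^4\,TB}{nK}\right).
\]
Since $0.9e^{-0.1}-1/1.62>0.1$, we conclude that $TB\ge nK/(10^7r^4)$.
\end{proof}

It remains to turn the array into a point set. We make the points distinct, so that the hardness does not depend on the optimal cost being zero. The output need not consist of input points.

\begin{theorem}\label{thm:lower}
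Let $2\le j\le k$ and $j\le m\le n/2$, and let $\alpha\ge1$ be an integer. Consider inputs of $n$ distinct points of $\{1,\dots,10\alpha^2n^4\}$, placed on the first axis of $\R^d$. Suppose that on each of them an algorithm writes, with probability $2/3$, a weighted set of size at most $m$ and $j$-distortion at most $\alpha$. Then
\[
T=\Omega\!\left(n+\frac{nj}{S\log^4(2m/j)}\right),
\]
where the implied constant is absolute.
\end{theorem}
\begin{proof}
Let $R=10\alpha^2n^2$. Given an instance $x$ of $\textsc{Cover}(n,j-1,m)$, run the algorithm on the points $p_i=Rx_i+i$, which are distinct and lie in the stated range. Whenever it writes a point, write instead the integer nearest to its first coordinate divided by $R$. This uses the same states and the same reads.

Let $\calC=\{Rx_i:1\le i\le n\}$. It has at most $j$ centers, so $\opt_j\le\cost(P,\calC)\le n^{z+1}$. Suppose that the output $\Omega$ has $j$-distortion at most $\alpha$, but no point of $\Omega$ is at distance less than $R/2$ from some center $Rx_i$. Move that center to $Rx_i-R/2$ and call the result $\calC'$. The move at most doubles the distance from each point of $\Omega$ to the centers, while $\dist(p_i,\calC')\ge R/2$. Thus
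\[
(R/2)^z\le\alpha\big(\cost(\Omega,\calC')+\opt_j\big)\le2^z\alpha\big(\cost(\Omega,\calC)+\opt_j\big)\le2^{z+1}\alpha^2n^{z+1},
\]
which is false for both $z=1$ and $z=2$. Hence the rounded list includes every $x_i$. Lemma~\ref{lem:linear} and Proposition~\ref{prop:cover} now give the bound.
\end{proof}

\section{Matching the Lower Bound}
\label{sec:upper}

\paragraph{Overview of the Approach}
With little memory we cannot hold a rough solution, let alone an assignment to it. We replace it with a partition into $\tilde O(j)$ groups, each of which is a single box in a random projection of the data. A box has a short description, and membership in it can be tested without knowing the other boxes. We halve one coordinate at a time, so that the boxes form a binary tree with $\tilde O(j)$ relevant nodes and polylogarithmic depth. Such a tree can be explored in batches that fit in memory. When a batch contains a group, we sample from it, write the sample and forget the group.

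We assume $k\le n$ and $\eps\ge1/n$, since otherwise the input is itself small enough to be copied to the output.

\subsection{Computing a Crude Partition}

\begin{fact}[\cite{CW09}; see also~\cite{KMN11}]\label{fact:jl}
For a suitable $D=O(\log n)$, let $A\in\{-1,1\}^{D\times d}$ have unbiased, $O(\log n)$-wise independent entries. Then every fixed $y\in\R^d$ satisfies $\frac12\|y\|\le\|Ay\|/\sqrt D\le2\|y\|$ with probability at least $1-1/(10n^2)$. The matrix is described by $\polylog(nd)$ bits, from which any entry can be computed in $\polylog(nd)$ time.
\end{fact}

Let $M$ be the least power of two above $2d\Delta$, and draw $\xi$ uniformly from $\{0,\dots,M-1\}^D$. Map each input point $p$ to
\[
\tilde p=Ap+(d\Delta,\dots,d\Delta)+\xi\ \in\ \{0,\dots,2M-1\}^D .
\]
This cube is the root of a binary tree of \emph{boxes}. A box at depth $e$ is halved along coordinate $(e\bmod D)+1$, until single lattice points are reached at depth $H=D\log(2M)$. For $e<H$, every side of a box at depth $e$ has length $w_e$ or $w_e/2$, where $w_e=2M/2^{\lfloor e/D\rfloor}$. Set $w_H=0$.

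The \emph{load} of a box at depth $e$ is $w_e^z$ times the number of points mapped into it. Loads are integers and do not increase down the tree. Given a threshold $\lambda\ge0$, a box is \emph{heavy} if its load exceeds $\lambda$, and \emph{light} otherwise. The nonempty maximal light boxes partition $P$ into \emph{groups}. We choose the first $\lambda$ in the sequence $0,1,2,4,\dots$ for which at most $G=1101Hj$ boxes are heavy.

\begin{lemma}\label{lem:partition}
There are at most $g=G+1$ groups. With probability at least $0.9$, the number $\Lambda=2^z\lambda$ satisfies
\[
|P_i|\diam(P_i)^z\le\Lambda\ \text{ for every group }P_i,\qquad\text{and}\qquad g\Lambda\le\kappa\,\opt_j,
\]
where $\kappa=2204H(8D^{3/2})^z=\tilde O(1)$.
\end{lemma}
\begin{proof}
The maximal light boxes are the leaves of a binary tree with at most $G$ internal nodes, which gives the count. With probability at least $0.95$, Fact~\ref{fact:jl} holds for all differences of input points. Fix such an $A$. Points mapped into one box at depth $e$ are then within distance $2w_e$ of each other, which gives the first inequality.

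Move each center of an optimal $j$-clustering to its nearest input point, and call the result $\calC$. It has cost at most $2^z\opt_j$, so its image satisfies $\sum_p\dist(\tilde p,\tilde\calC)^z\le(4\sqrt D)^z\opt_j$.

Call a box at depth $e<H$ \emph{near} if it contains a lattice point within $\ell_\infty$-distance $w_e/D$ of $\tilde\calC$. Fix a center and a coordinate. The integers within distance $w_e/D$ of the center's coordinate span at most $2w_e/D$ unit gaps. Each gap separates two boxes with probability at most $2/w_e$. The coordinates of $\xi$ are independent, so the center accounts for at most $(1+4/D)^D<55$ near boxes at this depth in expectation. With probability at least $0.95$, there are at most $1100Hj$ near boxes in total. This event does not depend on the threshold.

For a threshold $\lambda'>0$, the points of a heavy box that is not near have projected cost more than $\lambda'/D^z$ in total. So each depth has at most $j\lambda^*/\lambda'$ such boxes, where $\lambda^*=(4D^{3/2})^z\opt_j/j$. Every positive $\lambda'\ge\lambda^*$ therefore leaves at most $G$ heavy boxes. If $\lambda^*<1$, then so does the threshold $0$, because loads are integers. In either case $\lambda\le2\lambda^*$, and the second inequality follows from $g\le1102Hj$.
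\end{proof}

\begin{lemma}\label{lem:traverse}
Given a threshold and an integer $1\le b\le j$, one can either detect that more than $G$ boxes are heavy, or enumerate the groups and their sizes in batches of at most $b$. This takes $O(G/b+H)$ passes of time $\tilde O(nd)$ each, and $\tilde O(b)$ bits.
\end{lemma}
\begin{proof}
Keep a frontier of boxes, initially just the root. In each round, remove its $b$ deepest boxes, or all of them if there are fewer. Count their points in one pass, by computing each $\tilde p$ and looking up its $H+1$ boxes in the sorted batch. Report the nonempty light boxes, and add the children of the heavy ones to the frontier. Stop once the frontier is empty or more than $G$ heavy boxes have been seen.

A round adds boxes at depth $e+1$ only if it removes a box at depth $e$, and then it has removed all boxes at depth $e+1$. So the frontier holds at most $2b$ boxes of each depth, which gives the memory bound.

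At most $2G+1$ boxes are ever removed, so at most $(2G+1)/b$ rounds remove $b$ boxes. Every other round removes the whole frontier and thus raises its minimum depth. That minimum never decreases, so there are at most $H+1$ such rounds.
\end{proof}

\subsection{From the Partition to a Coreset}

All groups obey the same bound $\Lambda$, so we can give each the same number of samples.

\begin{lemma}\label{lem:sample} [Proof in Section~\ref{ssec:sample}]
Let $P$ be partitioned into at most $g$ groups with $|P_i|\diam(P_i)^z\le\Lambda$. Let $\delta\in(0,1)$, $\Gamma=\log(2ng/\delta)$ and
\[
s=\left\lceil\frac{c\,\Gamma^7}{\delta^2}\Big(1+\frac kg\min\{g^{z/(z+2)},\delta^{-z}\}\Big)\right\rceil
\]
for a large absolute constant $c$. From each group independently, take a uniform subset of $\min\{s,|P_i|\}$ points, with equal weights that sum to $|P_i|$. With probability at least $0.9$, the union $\Omega$ satisfies, for every set $\calC$ of at most $k$ centers,
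\[
|\cost(\Omega,\calC)-\cost(P,\calC)|\le\delta\big(\cost(P,\calC)+g\Lambda\big).
\]
\end{lemma}

The three lemmas together give our algorithm, whose pseudo-code is Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:upper}
Let $1\le j\le k$, $\eps\in(0,1)$ and $S\ge\log^{c'}(nd\Delta)$, for a large absolute constant $c'$. Algorithm~\ref{alg:main} uses $S$ bits and makes $\tilde O(1+j/S)$ passes of time $\tilde O(nd)$ each. With probability at least $0.8$, it writes an $(\eps,j)$-coreset consisting of
\[
\tilde O\big(k\eps^{-2}\min\{j^{z/(z+2)},\eps^{-z}\}\big)
\]
weighted input points.
\end{theorem}
\begin{proof}
Take $b=\min\{j,\lfloor S/\polylog(nd\Delta)\rfloor\}\ge1$, so that the memory used is at most $S$. The root has load $n(2M)^z$, so $O(\log(nM))$ applications of Lemma~\ref{lem:traverse} find $\lambda$. Apply the lemma once more with this $\lambda$, and follow each round by a pass that samples from the groups just reported.

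For each such group, keep the number of points still wanted and the number not yet scanned. Write the next point of the group with probability equal to their ratio. This is selection sampling~\cite[Section 3.4.2]{Knuth}, and it produces a uniform subset with two counters. The total number of passes is $\tilde O(G/b+H)=\tilde O(1+j/S)$.

We use Lemma~\ref{lem:sample} with $\delta=\eps/\kappa$. By Lemma~\ref{lem:partition}, the error is then at most $\eps(\cost(P,\calC)+\opt_j)$, with probability at least $0.8$. The size is at most $gs$, which has the stated order because $g=\tilde O(j)$ and $j\le k$.
\end{proof}

\subsection{Takeaways}

Theorem~\ref{thm:lower} with $\alpha=2$ and Theorem~\ref{thm:upper} determine the tradeoff.

\begin{corollary}\label{cor:tight}
Let $2\le j\le k$, $\eps\le1/2$, $d\le n^{O(1)}$ and $40n^4\le\Delta\le n^{O(1)}$. Let $S$ be as in Theorem~\ref{thm:upper}, and let $m$ lie between that theorem's size bound and $n/2$. The least number of reads with which an $(\eps,j)$-coreset of size at most $m$ can be written, with probability $2/3$ and $S$ bits of memory, is $\tilde\Theta(n+nj/S)$.
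\end{corollary}

Up to logarithmic factors, the answer involves neither $m$ nor $\eps$: halving the data takes as many reads as compressing it optimally. What matters is $j$. A budget of $T\ge n\polylog n$ reads and $S$ bits supports the welterweight guarantee up to $j\approx TS/n$. A polylogarithmic factor beyond that, it supports no bounded distortion at all. So the failures of the cheap samplers in~\cite{DSS24} cannot be repaired in the worst case by a better sampling rule with the same resources.

\section{Conclusion}

We showed that every coreset construction with a nearly-linear number of reads needs $\tilde\Omega(k)$ bits of memory, and that $\tilde O(k)$ bits suffice for nearly-linear time. Below this threshold, the $nk$ term returns in inverse proportion to the memory.

Three questions remain. First, our algorithm spends $\tilde O(d)$ time on each read. In high dimension, the optimal running time therefore lies between $\tilde\Omega(nd+nk/S)$ and $\tilde O(nd+ndk/S)$. Second, our coreset size carries factors polylogarithmic in $nd\Delta$, which constructions with unrestricted memory avoid. Third, the lower bound concerns outputs that are weighted point sets. We do not know whether it holds for arbitrary sketches from which clustering costs can be decoded.

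\section{Proofs, Pseudo-Code, and Extensions}

This section contains the algorithm of Section~\ref{sec:upper}, the deferred analysis of its sample, and an extension of the lower bound.

\begin{algorithm}[ht]
\caption{Low-Memory-Coreset($P,k,j,\eps,b$)}
\label{alg:main}
\begin{algorithmic}[1]
\State Draw the seed of $A$ and the shift $\xi$. Set $s$ as in Lemma~\ref{lem:sample}, with $g=G+1$ and $\delta=\eps/\kappa$.
\State Let $\lambda$ be the first of $0,1,2,4,\dots$ for which \textsc{Explore}($\lambda$, false) succeeds.
\State Run \textsc{Explore}($\lambda$, true).
\Procedure{Explore}{$\lambda$, \textit{write}}
\State frontier $\gets$ \{root\}
\While{the frontier is not empty}
\State Remove its $b$ deepest boxes (all, if fewer) and count their points in one pass.
\If{more than $G$ heavy boxes have been seen in this call} \Return failure
\EndIf
\State Add the children of the removed heavy boxes to the frontier.
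\If{\textit{write}}
\State In one more pass, select $\min\{s,|P_i|\}$ points from each group $P_i$ of the batch.
\State Write each one as it is selected, with weight $|P_i|/\min\{s,|P_i|\}$.
\EndIf
\EndWhile
\State \Return success
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Lemma~\ref{lem:sample}}
\label{ssec:sample}

If $\Lambda=0$, the sample is exact. It is also exact on groups with at most $s$ points, and we discard those groups. So assume $\Lambda>0$ and $s<|P_i|\le n$ for all $i$. Fix a point $a_i\in P_i$ and let $\rho_i=(\Lambda/|P_i|)^{1/z}\ge\diam(P_i)$. Write $\Phi(\calC)=\cost(P,\calC)+g\Lambda$.

For $L\in\{1,2,4,\dots\}$, let $I_L(\calC)$ be the set of groups with $L\le1+\dist(a_i,\calC)/\rho_i<2L$. Every point $p$ of such a group satisfies
\begin{equation}\label{eq:range}
(L-2)\rho_i\le\dist(p,\calC)<2L\rho_i .
\end{equation}
The left inequality gives $L^z\Lambda\le8(\Lambda+\cost(P_i,\calC))$, and hence
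\begin{equation}\label{eq:phi}
\Lambda\Big(g+\sum_L|I_L(\calC)|\,L^z\Big)\le9\,\Phi(\calC).
\end{equation}
For $p\in P_i$ with $i\in I_L(\calC)$, define
\[
u_{\calC,L}(p)=\frac{\dist(p,\calC)^z-\dist(a_i,\calC)^z}{L^{z-1}\rho_i^z},
\]
and let $u_{\calC,L}$ vanish on the other groups. The map $y\mapsto y^z/L^{z-1}$ is $4$-Lipschitz on $[0,2L]$, so $|u_{\calC,L}|\le4$.

For a function $u$ on $P$, let $\mathrm{err}(u)$ be the sum over the groups of the sample mean of $u$ minus its mean on the group. Every group keeps its exact weight, so the terms $\dist(a_i,\calC)^z$ cancel and
\begin{equation}\label{eq:error}
\cost(\Omega,\calC)-\cost(P,\calC)=\sum_L\Lambda L^{z-1}\,\mathrm{err}(u_{\calC,L}).
\end{equation}
We always have $|\mathrm{err}(u_{\calC,L})|\le8|I_L(\calC)|$. By~\eqref{eq:phi}, the terms with $L\ge144/\delta$ contribute at most $\delta\Phi(\calC)/2$.

For the other terms, fix $L<144/\delta$ and a power of two $t\le2g$. Let $\calU_{L,t}$ be the set of functions $u_{\calC,L}$ with $t/2<|I_L(\calC)|\le t$, and let $V=t+k\min\{t,L^2\}$.

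\begin{lemma}\label{lem:net} [Proof in Section~\ref{ssec:net}]
For each $\gamma\in(0,1]$ there is a family of $\exp\big(O(V\gamma^{-2}\log(2ngL/\gamma))\big)$ functions with the following property. Every $u_{\calC,L}\in\calU_{L,t}$ is within $\ell_\infty$-distance $\gamma$ of a member that vanishes outside the groups of $I_L(\calC)$.
\end{lemma}

To bound $\E\sup_{u\in\calU_{L,t}}|\mathrm{err}(u)|$, we may sample with replacement. Indeed, draw $s$ independent points from a group and extend the set of distinct draws uniformly to a set of size $s$. This set is a uniform subset, and given the set, each draw is uniform in it. By Jensen's inequality, the independent draws have at least as large an expected supremum.

By symmetrization, the expected supremum is then at most $\frac2s\,\E\sup_u|\sum_p\sigma_pu(p)|$, where the sum runs over the draws and the $\sigma_p$ are independent random signs. Fix the draws. Approximate $u$ using Lemma~\ref{lem:net} at $\gamma=1,\frac12,\frac14,\dots$, stopping at the first $\gamma\le1/n$. Write $u$ as the first approximation, plus the successive differences, plus a remainder.

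All these functions are supported on at most $ts$ draws. The one at scale $\gamma$ has Euclidean norm $O(\gamma\sqrt{ts})$ and ranges over $\exp(O(V\gamma^{-2}\Gamma))$ possibilities. The maximal inequality for finitely many sub-Gaussian variables bounds its expected contribution by $O(\sqrt{tsV\Gamma})$. The remainder contributes at most $ts/n\le t\le\sqrt{tsV}$. There are $O(\Gamma)$ scales, so
\[
\E\sup_{u\in\calU_{L,t}}|\mathrm{err}(u)|=O\big(\Gamma^{3/2}\sqrt{tV/s}\big).
\]

For the solutions in question,~\eqref{eq:phi} gives $\Lambda/\Phi(\calC)\le18/(g+tL^z)$. Thus the $L$-th term of~\eqref{eq:error}, divided by $\Phi(\calC)$, has expected supremum in absolute value
\[
O\!\left(\Gamma^{3/2}\sqrt{\frac{W}{gs}}\right),\qquad\text{where }\ W=\frac{g\,t\,L^{2z-2}\,\big(t+k\min\{t,L^2\}\big)}{(g+tL^z)^2}.
\]
The denominator of $W$ is at least $t^2L^{2z}$ and at least $gtL^z$. Therefore
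\[
W\le g+k\min\{g/L^2,L^z\}=O\big(g+k\min\{g^{z/(z+2)},\delta^{-z}\}\big).
\]
Sum over the $O(\Gamma^2)$ pairs $(L,t)$. By the choice of $s$, the sum of the expected suprema is at most $\delta/20$ when $c$ is large. By Markov's inequality, with probability at least $0.9$ the terms with $L<144/\delta$ contribute at most $\delta\Phi(\calC)/2$ for all $\calC$ at once. \qed

\subsection{Proof of Lemma~\ref{lem:net}}
\label{ssec:net}

There are at most $(g+1)^t$ choices for $I=I_L(\calC)$. Fix one and let $Q=\bigcup_{i\in I}P_i$. For a single center $c$ and $p\in P_i\subseteq Q$, put
\[
\phi_c(p)=\min\{\|p-c\|/\rho_i,\ 2L\}.
\]
By~\eqref{eq:range}, $\dist(p,\calC)/\rho_i=\min_{c\in\calC}\phi_c(p)$. So approximations of the $\phi_c$ within $9\gamma$, with values in $[0,2L]$, give an approximation of $u_{\calC,L}$ within $72\gamma$. After rescaling $\gamma$, it suffices to approximate all the functions $\phi_c$ within $9\gamma$ by a family of size
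\begin{equation}\label{eq:single}
\exp\big(O(\min\{t,L^2\}\,\gamma^{-2}\log(2ngL/\gamma))\big).
\end{equation}

Let $a$ be a point of $Q$ nearest to $c$. Let $\rho$ be the least $\rho_i$, $i\in I$, with $\|c-a\|\le2L\rho_i$. If there is none, then $\phi_c$ is identically $2L$. Otherwise it equals $2L$ on the groups with $\rho_i<\rho$, and we need only consider the groups with $\rho_i\ge\rho$.

We build a small set $F\subseteq Q$. If $t\le L^2$, start with $F=\{a\}\cup\{a_i:i\in I\}$ and put $\zeta=\gamma$. If $t>L^2$, start with $F=\{a\}$ and put $\zeta=\gamma/L$. Let $c'$ be the projection of $c$ onto the affine hull of the current $F$, and let $y=c-c'$. As long as some $p,p'\in Q$ satisfy
\[
|\langle y,p-p'\rangle|>\zeta\,\|p-p'\|\,\|c-a\|,
\]
add both to $F$. Each step lowers $\|y\|^2$ by more than $\zeta^2\|c-a\|^2$, and initially $\|y\|\le\|c-a\|$. So there are at most $\zeta^{-2}$ steps, and at the end $|F|=O(\min\{t,L^2\}\gamma^{-2})$.

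Define $\psi(p)=(\|p-c'\|^2+\|y\|^2)^{1/2}$. For $p\in Q$ and any $p'\in F$, we have $\psi(p)^2-\|p-c\|^2=2\langle y,p-p'\rangle$. The stopping rule and $\|c-a\|\le\|p-c\|$ then give
\[
\big|\psi(p)-\|p-c\|\big|\le2\zeta\dist(p,F).
\]
If $t\le L^2$, this is at most $2\gamma\rho_i$ on $P_i$, because $a_i\in F$. If $t>L^2$, it is at most $(4\gamma/L)\|p-c\|$, because $\|p-a\|\le2\|p-c\|$. In both cases, $\min\{\psi(p)/\rho_i,2L\}$ is within $8\gamma$ of $\phi_c(p)$.

Finally, $\psi(p)$ is the distance from $(p,0)$ to $(c',\|y\|)$. The latter point lies in $\aff(F)\times\R$, which has dimension at most $|F|$, at distance $\|c-a\|\le2L\rho$ from $(a,0)$. Round it to a $\gamma\rho$-net of that ball with at most $(1+4L/\gamma)^{|F|}$ points. This adds an error of at most $\gamma$ on the groups with $\rho_i\ge\rho$. The resulting function is determined by $a$, $\rho$, $F$ and the net point, and counting these choices gives~\eqref{eq:single}. \qed

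\subsection{Extension to Rough Solutions}

Fast-Coreset starts by finding a rough solution. This step is subject to the same bound on its own, even if it may open far more than $k$ centers.

\begin{corollary}
Let $2\le k\le m\le n/2$. Suppose that, on the inputs of Theorem~\ref{thm:lower}, an algorithm writes with probability $2/3$ at most $m$ centers of cost at most $\alpha\,\opt_k$. Then $TS=\Omega(nk/\log^4(2m/k))$.
\end{corollary}
\begin{proof}
Use the points $p_i=Rx_i+i$ with $j=k$. Since $\opt_k\le n^{z+1}$, every $p_i$ has a center within distance $\alpha n^2$. That center is within $\alpha n^2+n<R/2$ of $Rx_i$. Rounding the centers as before solves $\textsc{Cover}(n,k-1,m)$, and Proposition~\ref{prop:cover} applies.
\end{proof}

\end{document}
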